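\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\sd}{sd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}_n}
\newcommand{\h}[1]{\boldsymbol{#1}}
\newcommand{\step}[1]{\paragraph{\underline{\textnormal{\em #1}}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Simultaneous Inference of Covariances: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xiao and Wu that the self-normalized
maximum deviation of a high-dimensional sample covariance matrix has a Gumbel
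limit. The dependence, moment and growth conditions are theirs, unchanged. The
proof applies Lindeberg's replacement method to a smooth maximum, and removes
the smoothing by comparing two values of the smoothing parameter. Beyond basic
facts on normal distributions and weak convergence, it quotes only Bernstein's
inequality.
\end{abstract}

\noindent{\small{\em AMS subject classifications:} Primary 62H15, 62H10;
secondary 62E20.\\
{\em Keywords:} Covariance matrix, Gumbel distribution, Lindeberg method,
maximal deviation, smooth maximum.}

\section{Introduction}

Let $\h{X}_n=(X_{ki})$ be an $n\times m$ matrix which records $n$ independent
observations of a random vector with covariance matrix
$\Sigma_n=(\sigma_{ij})$, and let $\hat\sigma_{ij}$ be the sample covariances.
The dimension $m=m_n$ tends to infinity, possibly much faster than $n$. To test
whether $\Sigma_n$ is diagonal, banded or equal to a given matrix, or to give
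confidence intervals for all its entries at once, one needs the distribution of
the largest of the errors $|\hat\sigma_{ij}-\sigma_{ij}|$. The subject begins
with the following result, stated here in its covariance form.

\begin{theorem}[\citealp{jiang}]
Let the entries of $\h{X}_n$ be independent copies of one random variable,
which has variance one and finite moments of all orders below $30$. If $n/m$
has a finite positive limit, then
$n\max_{i<j}\hat\sigma_{ij}^2-4\log m+\log(\log m)+\log(8\pi)$ has the limiting
distribution function $\exp(-e^{-y/2})$.
\end{theorem}

The moment and growth conditions were relaxed by \citet{zhou} and \citet{liu},
among others, and \citet{caijiang} treated Gaussian rows with a banded
covariance matrix. \citet{xw} obtained the same limit for a self-normalized
maximum, with non-Gaussian rows and under general dependence conditions. They
compute all factorial moments of the number of large deviations. For every $d$
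this requires the $d$-dimensional Gaussian approximation of \citet{zaitsev},
and then an analysis of $d$-variate normal tails according to the graph formed
by the large correlations.

Another route is now available: replace the sample means by a Gaussian vector
using a high-dimensional central limit theorem, and apply the comparison
inequality of \citet{berman}. The difficulty is that the theorem of Xiao and Wu
reaches $\log m=o(n^{1/3})$. For bounded data, the central limit theorems of
\citet{cck} and \citet{koike} require $\log m=o(n^{1/7})$ and
$\log m=o(n^{1/5})$ respectively. The exponent $1/3$ was recently attained for
possibly singular covariance matrices by \citet{cckka,cckkb} and \citet{he}. In
particular, Lemma~\ref{lem:mean} below can be deduced from Berman's inequality
and Theorem~3A of \citet{cckkb}. Those results give sharp error bounds over all
rectangles, and their proofs are long.

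In this paper we show that the Gumbel limit needs much less. Following
\citet{chatterjee} and \citet{cck}, we replace the maximum by the logarithm of
a sum of exponentials. One third-order Taylor expansion transfers the limit of
this smooth maximum from Gaussian data to the actual data. The main point is
how to return to the true maximum. The smooth maxima with parameters $\lambda$
and $2\lambda$ are ordered and have the same limit law, so their difference is
negligible; and this difference bounds the distance to the true maximum. No
moderate deviation or anti-concentration estimate for non-Gaussian sums is
needed. We have not seen this use of two parameters elsewhere. The other
ingredients are known, and are credited where they appear.

Section~\ref{sec:main} states the theorem and Section~\ref{sec:proof} proves
it. Section~\ref{sec:aux} contains the three auxiliary inequalities, with full
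proofs of the two that concern Gaussian vectors and smooth maxima.

\section{Main result}
\label{sec:main}

We keep the setting of \citet{xw}. The rows of
$\h{X}_n=(X_{ki})_{1\le k\le n,\,1\le i\le m}$ are i.i.d., and
$m=m_n\to\infty$. Their law may depend on $n$, which we usually omit from the
notation. Denote the columns by $x_1,\ldots,x_m$ and their averages by
$\bar x_1,\ldots,\bar x_m$. Write $|\cdot|$ for the Euclidean norm,
$|\cdot|_\infty$ for the maximum norm and $\circ$ for the entrywise product; a
scalar is subtracted from a vector entry by entry. For $\alpha=(i,j)$ in
$\I=\{(i,j):1\le i<j\le m\}$, put $\sigma_\alpha=\Cov(X_{1i},X_{1j})$ and
\[
 \hat\sigma_\alpha=\frac1n(x_i-\bar x_i)^\top(x_j-\bar x_j),\qquad
 \hat\tau_\alpha=\frac1n\left|(x_i-\bar x_i)\circ(x_j-\bar x_j)
 -\hat\sigma_\alpha\right|^2 .
\]
The statistic is
\[
 M_n=\max_{\alpha\in\I}
 \frac{|\hat\sigma_\alpha-\sigma_\alpha|}{\sqrt{\hat\tau_\alpha}} .
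\]
It is unchanged when columns are shifted or rescaled, so we take
$\E X_{1i}=0$ and $\E X_{1i}^2=1$. Let $X_\alpha=X_{1i}X_{1j}$, and set
\begin{gather*}
 \mathcal K_n(t,p)=\max_i\E\exp(t|X_{1i}|^p),\qquad
 \mathcal M_n(p)=\max_i\E|X_{1i}|^p,\qquad
 \tau_n=\min_{\alpha}\Var(X_\alpha),\\
 \gamma_n=\max_{\alpha\ne\beta}|\Cor(X_\alpha,X_\beta)|,\qquad
 \gamma_n(b)=\max_{\alpha}\ \max_{\mathcal A\subset\I,\,|\mathcal A|=b}\
 \min_{\beta\in\mathcal A}|\Cor(X_\alpha,X_\beta)| .
\end{gather*}
The conditions are as follows.
\begin{itemize}
\item[(A1)] $\liminf_n\tau_n>0$.
\item[(A2)] $\limsup_n\gamma_n<1$.
\item[(A3)] $\gamma_n(b_n)\log b_n\to0$ whenever $b_n\to\infty$.
\item[(A3$'$)] $\gamma_n(b_n)\to0$ whenever $b_n\to\infty$, and
 $\sum_{\alpha,\beta}[\Cov(X_\alpha,X_\beta)]^2=O(m^{4-\epsilon})$ for some
 $\epsilon>0$.
\item[(A4)] For some $t>0$ and $0<p\le4$, $\log m=o(n^{p/(4+2p)})$ and
 $\limsup_n\mathcal K_n(t,p)<\infty$.
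\item[(A4$'$)] For some $q,\delta>0$, $m=O(n^q)$ and
 $\limsup_n\mathcal M_n(4q+4+\delta)<\infty$.
\end{itemize}
We use the definition of $\gamma_n(b)$ only through one consequence: for each
$\alpha$, fewer than $b$ indices $\beta$ have
$|\Cor(X_\alpha,X_\beta)|>\gamma_n(b)$.

\begin{theorem}[\citealp{xw}, Theorem 2]
\label{thm:main}
In the above setting, let (A1) and (A2) hold, together with one of (A3),
(A3$'$) and one of (A4), (A4$'$). Then for every $y\in\R$,
\[
 \lim_{n\to\infty}P\left(nM_n^2-4\log m+\log(\log m)+\log(8\pi)\le y\right)
 =\exp\left(-e^{-y/2}\right).
\]
\end{theorem}

\section{Proof}
\label{sec:proof}

Section~\ref{sec:mean} treats the maximum of bounded sample means and contains
the main idea. Section~\ref{sec:reduce} reduces Theorem~\ref{thm:main} to that
case, under (A4) and (A4$'$) at the same time. Throughout, $n$ is large, and
$C,c$ are positive constants which do not depend on $n$ and may change from
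line to line.

\subsection{Maximum of Sample Means: Two Smooth Maxima}
\label{sec:mean}

Here $\I$ may be any index set of cardinality $s=s_n\to\infty$. Define $u>0$ by
\[
 u^2=2\log s-\log(\log s)-\log\pi .
\]
We say that random variables $U_n$ \emph{have the Gumbel limit} if
$P\{u(U_n-u)\le z\}\to\exp(-e^{-z})$ for all $z\in\R$. For correlation
matrices $R_n=(r_{\alpha\beta})_{\alpha,\beta\in\I}$ we use Berman's condition
\begin{equation}
 \limsup_{n}\max_{\alpha\ne\beta}|r_{\alpha\beta}|<1
 \quad\text{and}\quad
 \sum_{\alpha\ne\beta}|r_{\alpha\beta}|
 \exp\left(-\frac{u^2}{1+|r_{\alpha\beta}|}\right)\to0 . \tag{B}
\end{equation}

\begin{lemma}
\label{lem:mean}
Let $Y_k=(Y_{k\alpha})_{\alpha\in\I}$, $1\le k\le n$, be i.i.d.\ centered
vectors whose covariance matrix $R_n$ has unit diagonal and satisfies (B).
Suppose $|Y_{k\alpha}|\le D_n$ and $\E Y_{k\alpha}^4\le\kappa_n$, where
\[
 \Delta_n:=(D_n^2u^2+\kappa_nu^6)/n\to0 .
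\]
Let $S=n^{-1/2}\sum_kY_k$. Then $W_n=|S|_\infty$ has the Gumbel limit.
\end{lemma}

\begin{proof}
For $\lambda>0$ define the smooth maximum
\[
 L_\lambda(x)=\frac1\lambda\log\sum_{\alpha}
 \left(e^{\lambda x_\alpha}+e^{-\lambda x_\alpha}\right)\ \ge\ |x|_\infty .
\]
Applying $\sum a_i^2\le(\max a_i)\sum a_i$ to the numbers
$e^{\pm\lambda x_\alpha}$ gives $2L_{2\lambda}(x)\le|x|_\infty+L_\lambda(x)$.
Thus
\begin{equation}
\label{eq:two}
 0\le L_{2\lambda}(x)-|x|_\infty\le L_\lambda(x)-L_{2\lambda}(x).
\end{equation}
In (i) and (ii) we show that $L_\lambda(S)$ has the Gumbel limit for every
sequence $\lambda=\lambda_n$ with
\begin{equation}
\label{eq:lambda}
 \lambda/u\to\infty,\qquad \lambda^2D_n^2/n\to0,\qquad
 \lambda^6\kappa_n/n\to0 .
\end{equation}
In (iii) we conclude by \eqref{eq:two}.

\medskip\noindent{\em (i) Gaussian data.}
Let $Z\sim N(0,R_n)$, and let $\phi,\Phi$ be the standard normal density and
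distribution function. Fix $z$ and put $v=u+z/u$. Then $v^2=u^2+2z+o(1)$, and
$\Phi(-v)\sim\phi(v)/v$ gives $2s\Phi(-v)\to e^{-z}$. By (B) and
Lemma~\ref{lem:berman},
\begin{equation}
\label{eq:gauss}
 P(|Z|_\infty\le v)=[1-2\Phi(-v)]^s+o(1)\to\exp(-e^{-z}).
\end{equation}
Let
\[
 H=\sum_\alpha\sum_{\pm}e^{2v(\pm Z_\alpha-v)}I\{\pm Z_\alpha\le v\}.
\]
Since $e^{2v(x-v)}\phi(x)=\phi(x-2v)$, we have $\E H=2s\Phi(-v)=O(1)$. As
$\lambda\ge2v$, on the event $\{|Z|_\infty\le v\}$ we have
$e^{\lambda(L_\lambda(Z)-v)}\le H$. Hence for every $\eta>0$, Markov's
inequality gives
\[
 P\left(|Z|_\infty\le v,\ L_\lambda(Z)>v+\eta/u\right)
 \le e^{-\eta\lambda/u}\,\E H\to0 .
\]
Since $L_\lambda(Z)\ge|Z|_\infty$, and $z$ and $\eta$ are arbitrary, it follows
from \eqref{eq:gauss} that $L_\lambda(Z)$ has the Gumbel limit.

\medskip\noindent{\em (ii) Replacement.}
Let $f:\R\to\R$ be bounded with three bounded continuous derivatives. Since
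$u\le\lambda$, the derivatives of $g(x)=f(ux/\lambda-u^2)$ obey the same
bounds. Apply Lemma~\ref{lem:lindeberg} to $g$ and to the $2s$-dimensional
vectors $\xi_k=\lambda n^{-1/2}(Y_k,-Y_k)$ and
$\zeta_k=\lambda n^{-1/2}(Z_k,-Z_k)$, where the $Z_k$ are independent copies
of $Z$. Note that $D_n,\kappa_n\ge1$, $\lambda D_n\le\sqrt n$ and
$\E|Y_{k\alpha}|^3\le\kappa_n^{1/2}$. With $N$ a standard normal variable, we
get from \eqref{eq:lambda}
\[
 \left|\E f\{u(L_\lambda(S)-u)\}-\E f\{u(L_\lambda(Z)-u)\}\right|
 \le\frac{C\lambda^3}{\sqrt n}
 \left[e^2\kappa_n^{1/2}+\E\left(|N|^3e^{2|N|}\right)\right]\to0 .
\]
Such $f$ determine weak convergence, so $L_\lambda(S)$ has the Gumbel limit.

\medskip\noindent{\em (iii) Removing the smoothing.}
Take $\lambda=u\Delta_n^{-1/12}$. Then $\lambda^2D_n^2/n\le\Delta_n^{5/6}$ and
$\lambda^6\kappa_n/n\le\Delta_n^{1/2}$, so both $\lambda$ and $2\lambda$
satisfy \eqref{eq:lambda}. Therefore
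\[
 U_n=u(L_\lambda(S)-u)\quad\text{and}\quad V_n=u(L_{2\lambda}(S)-u)
\]
have the same limit law, while $U_n\ge V_n$ by \eqref{eq:two}. The nonnegative
variable $\arctan U_n-\arctan V_n$ has mean tending to zero, so it is $o_P(1)$.
As $U_n$ and $V_n$ are tight, $U_n-V_n=o_P(1)$. Now \eqref{eq:two} gives
$u(W_n-u)=V_n+o_P(1)$, which proves the lemma.
\end{proof}

\begin{remark}
The maximum fluctuates on the scale $1/u$. The familiar bound
$L_\lambda(x)-|x|_\infty\le\lambda^{-1}\log(2s)$ is negligible on this scale
only if $\lambda/u^3\to\infty$. With \eqref{eq:two} it is enough that
$\lambda/u\to\infty$, however slowly. The replacement error
$\lambda^3/\sqrt n$ then leads directly to the condition $(\log s)^3=o(n)$.
That the sum of exponentials is governed by its largest terms for such
$\lambda$ is the low-temperature behavior of the random energy model of
\citet{derrida}, and the truncated first moment in (i) is a standard device
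for that model. \citet{cckkb} also exploit the fact that smoothing costs no
logarithmic factor when the correlations stay away from $\pm1$.
\end{remark}

\subsection{Proof under (A4) or (A4$'$)}
\label{sec:reduce}

Put $\ell=\log m$. Now $s=m(m-1)/2$, so
\begin{equation}
\label{eq:u}
 u^2=4\log m-\log(\log m)-\log(8\pi)+o(1).
\end{equation}
Either of (A4) and (A4$'$) implies $\ell^3=o(n)$. We first truncate the data,
then check (B), and finally account for the estimated parameters.

\step{Step 1: Truncation}
Choose a moment order $\nu$ and a level $T$ by
\[
 (\nu,T)=\begin{cases}
 \left(8,\ [2t^{-1}\log(mn)]^{1/p}\right)&\text{under (A4)},\\[2pt]
 \left(4q+4+\delta,\ n^{1/4}/\log n\right)&\text{under (A4$'$)}.
 \end{cases}
\]
In both cases $\nu>4$ and $\mathcal M_n(\nu)=O(1)$. Moreover, with
$\omega=P(\max_i|X_{1i}|>T)$,
\begin{equation}
\label{eq:T}
 n\omega=O(m^{-c})\quad\text{and}\quad T^4\ell^2=o(n).
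\end{equation}
Indeed, under (A4) we have $n\omega\le nm\mathcal K_n(t,p)(mn)^{-2}$ and
$T^4\ell^2\le C\ell^{(4+2p)/p}+C\ell^2(\log n)^{4/p}$. Under (A4$'$) we have
$n\omega\le CnmT^{-\nu}=O(n^{-\delta/5})=O(m^{-\delta/(5q)})$ and
$\ell=O(\log n)$.

Replace each row which has a large entry by zero, that is, let
$\tilde X_{ki}=X_{ki}I\{\max_j|X_{kj}|\le T\}$. For $\alpha=(i,j)$ let
$\tilde\sigma_\alpha$ and $\tilde\tau_\alpha$ be the mean and variance of
$\tilde X_\alpha=\tilde X_{1i}\tilde X_{1j}$. By H\"older's inequality, the
truncation changes the expectation of a product of $d\le4$ entries of a row by
at most $C\omega^{1-d/\nu}$. Hence, uniformly in the indices,
\begin{gather}
 |\E\tilde X_{1i}|+|\tilde\sigma_\alpha-\sigma_\alpha|
 =O(\omega^{1/2})=o\left((n\ell)^{-1/2}\right),\label{eq:bias}\\
 \Cov(\tilde X_\alpha,\tilde X_\beta)=\Cov(X_\alpha,X_\beta)+O(m^{-c}).
 \nonumber
\end{gather}
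By (A1), the $\tilde\tau_\alpha$ are then bounded away from zero, and the
standardized products
\[
 Y_{k\alpha}=(\tilde X_{ki}\tilde X_{kj}-\tilde\sigma_\alpha)
 /\sqrt{\tilde\tau_\alpha}
\]
have correlations satisfying, again uniformly,
\begin{equation}
\label{eq:r}
 r_{\alpha\beta}=\Cor(X_\alpha,X_\beta)+O(m^{-c}).
\end{equation}
They are bounded by $D_n=CT^2$. The quantity
$\kappa_n=\max_\alpha\E Y_{1\alpha}^4$ is bounded under (A4), and is at most
$D_n^2=O(n/(\log n)^4)$ under (A4$'$). So in both cases
\begin{equation}
\label{eq:size}
 D_n^2\ell^2+\kappa_n\ell^3=o(n).
\end{equation}

\step{Step 2: Berman's Condition}
By (A2) and \eqref{eq:r}, there is a constant $\gamma\in(0,1)$ with
$|r_{\alpha\beta}|\le\gamma$ for $\alpha\ne\beta$. Fix
$0<\theta<(1-\gamma)/(1+\gamma)$ and let $b=\lceil s^\theta\rceil$. Note that
$e^{-u^2}=\pi s^{-2}\log s$. At most $sb$ pairs have
$|\Cor(X_\alpha,X_\beta)|>\gamma_n(b)$, and their contribution to the sum in
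(B) is at most
\[
 sb\,e^{-u^2/(1+\gamma)}=s^{1+\theta-2/(1+\gamma)+o(1)}\to0 .
\]
The other pairs have $|r_{\alpha\beta}|\le\rho:=\gamma_n(b)+Cm^{-c}$. Write
$\sum'$ for the sum over these pairs. As $1/(1+\rho)\ge1-\rho$, they contribute
at most
\begin{equation}
\label{eq:rest}
 \pi(\log s)\,e^{\rho u^2}\cdot s^{-2}{\sum}'|r_{\alpha\beta}| .
\end{equation}
Under (A3) we have $\rho\log s\to0$, so \eqref{eq:rest} is
$O(\rho\log s)=o(1)$. Under (A3$'$) we have $\rho\to0$, so
$(\log s)e^{\rho u^2}=m^{o(1)}$, while the Cauchy--Schwarz inequality, (A1) and
\eqref{eq:r} give $s^{-2}\sum'|r_{\alpha\beta}|=O(m^{-\epsilon/2}+m^{-c})$.
Thus (B) holds in either case. By \eqref{eq:size}, Lemma~\ref{lem:mean}
applies, and $W_n=|S|_\infty$ has the Gumbel limit. In particular
$W_n=O_P(u)$.

\step{Step 3: Estimated Means and Variances}
The truncation alters the data with probability at most $n\omega\to0$. We may
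therefore compute $x_i$, $\hat\sigma_\alpha$ and $\hat\tau_\alpha$ from
$(\tilde X_{ki})$. Let $y_\alpha=(Y_{k\alpha})_{1\le k\le n}$. Apply
\eqref{eq:bernstein} to $\tilde X_{ki}$, $\tilde X_{ki}^2$ and $Y_{k\alpha}^2$,
with $(K,V)$ equal to $(T,1)$, $(T^2,C)$ and $(D_n^2,\kappa_n)$ respectively.
By \eqref{eq:T}, \eqref{eq:bias} and \eqref{eq:size},
\begin{equation}
\label{eq:three}
 \max_i|\bar x_i|=O_P\left(\sqrt{\ell/n}\right),\quad
 \max_i\frac{|x_i|^2}{n}=O_P(1),\quad
 \max_\alpha\left|\frac{|y_\alpha|^2}{n}-1\right|=o_P(1/\ell).
\end{equation}
All error terms below are uniform in $\alpha=(i,j)$. For the numerator of
$M_n$, we get from \eqref{eq:bias}, \eqref{eq:three} and $\ell^3=o(n)$ that
\begin{equation}
\label{eq:num}
 \frac{\sqrt n(\hat\sigma_\alpha-\sigma_\alpha)}{\sqrt{\tilde\tau_\alpha}}
 =S_\alpha+\frac{\sqrt n(\tilde\sigma_\alpha-\sigma_\alpha-\bar x_i\bar x_j)}
 {\sqrt{\tilde\tau_\alpha}}
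 =S_\alpha+o_P(1/u).
\end{equation}
For the denominator we use that the sample standard deviation
$\sd(x)=n^{-1/2}|x-\bar x|$ is a seminorm on $\R^n$ which vanishes on constant
vectors. Since
\[
 \sqrt{\hat\tau_\alpha}=\sd\left((x_i-\bar x_i)\circ(x_j-\bar x_j)\right)
 =\sd\left(\sqrt{\tilde\tau_\alpha}\,y_\alpha-\bar x_jx_i-\bar x_ix_j\right),
\]
the triangle inequality and \eqref{eq:three} yield
\[
 \left|\sqrt{\hat\tau_\alpha}-\sqrt{\tilde\tau_\alpha}\,\sd(y_\alpha)\right|
 \le|\bar x_j|\sd(x_i)+|\bar x_i|\sd(x_j)
 =O_P\left(\sqrt{\ell/n}\right)=o_P(1/\ell).
\]
Also $\sd(y_\alpha)^2=(|y_\alpha|^2-S_\alpha^2)/n=1+o_P(1/\ell)$. Hence
$\sqrt{\hat\tau_\alpha/\tilde\tau_\alpha}=1+o_P(u^{-2})$, and with
\eqref{eq:num},
\[
 \sqrt nM_n=\left[W_n+o_P(1/u)\right]\left[1+o_P(u^{-2})\right]
 =W_n+o_P(1/u).
\]
So $G_n=u(\sqrt nM_n-u)$ has the limiting distribution function
$\exp(-e^{-z})$. Finally $nM_n^2-u^2=2G_n+G_n^2/u^2=2G_n+o_P(1)$, and
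Theorem~\ref{thm:main} follows from \eqref{eq:u}.\qed

\section{Some auxiliary results}
\label{sec:aux}

\subsection{A normal comparison inequality}

The next lemma is the two-sided form of the inequality of \citet{berman}; see
also \citet{llr}. We include the classical proof by interpolation.

\begin{lemma}
\label{lem:berman}
Let $Z$ be a centered Gaussian vector in $\R^s$ with unit variances and
correlations $|r_{\alpha\beta}|\le\gamma<1$ for $\alpha\ne\beta$. Then for
$v>0$,
\[
 \left|P(|Z|_\infty\le v)-[1-2\Phi(-v)]^s\right|
 \le\frac1{\pi\sqrt{1-\gamma^2}}\sum_{\alpha\ne\beta}|r_{\alpha\beta}|
 \exp\left(-\frac{v^2}{1+|r_{\alpha\beta}|}\right).
\]
\end{lemma}

\begin{proof}
Let $h$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on
$[0,v]$ and to zero on $[v+\eta,\infty)$. Put $F(x)=\prod_\alpha h(x_\alpha)$
and $Z(t)=\sqrt t\,Z+\sqrt{1-t}\,Z'$, where $Z'\sim N(0,I_s)$ is independent of
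$Z$. For $0<t<1$, Gaussian integration by parts gives
\[
 \left|\frac{d}{dt}\E F(Z(t))\right|
 =\frac12\Big|\sum_{\alpha\ne\beta}r_{\alpha\beta}\,
 \E\,\partial_\alpha\partial_\beta F(Z(t))\Big|
 \le\frac12\sum_{\alpha\ne\beta}|r_{\alpha\beta}|\,
 \E\left|h'(Z_\alpha(t))h'(Z_\beta(t))\right| .
\]
The covariance matrix of $(Z_\alpha(t),Z_\beta(t))$ has determinant at least
$1-\gamma^2$ and eigenvalues at most $1+|r_{\alpha\beta}|$. So on
$\{|x|\ge v,\,|y|\ge v\}$, which supports $h'(x)h'(y)$, the density of this
pair is at most
$(2\pi)^{-1}(1-\gamma^2)^{-1/2}\exp\{-v^2/(1+|r_{\alpha\beta}|)\}$. Use
$\int|h'|=2$, integrate over $t$, and let $\eta\to0$.
\end{proof}

\subsection{A replacement inequality}

Let $\Lambda(x)=\log\sum_{a=1}^de^{x_a}$ for $x\in\R^d$, and
$\psi(y)=|y|^3e^{2|y|}$ for $y\in\R$. The next lemma is a variant of known
estimates for $\Lambda$; compare \citet{chatterjee}, \citet{cck}, \citet{deng}
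and \citet{koike}. As in the last three papers, it rests on the stability of
the weights $e^{x_a-\Lambda(x)}$ under small shifts of $x$.

\begin{lemma}
\label{lem:lindeberg}
Let $\xi_1,\ldots,\xi_n$ and $\zeta_1,\ldots,\zeta_n$ be two i.i.d.\ samples in
$\R^d$ with the same mean vector and covariance matrix. Let $g\in C^3(\R)$ be
bounded, with $|g'|,|g''|,|g'''|\le K$, and put $F(x)=g(\Lambda(x))$. Then
\[
 \Big|\E F\Big(\sum_k\xi_k\Big)-\E F\Big(\sum_k\zeta_k\Big)\Big|
 \le4Kn\max_a\E\left[\psi(\xi_{1a})+\psi(\zeta_{1a})\right].
\]
\end{lemma}

\begin{proof}
Fix $x,y\in\R^d$. For $0\le t\le1$ let $\varphi(t)=\Lambda(x+ty)$, and define
the probability weights $w_a(t)=e^{x_a+ty_a-\varphi(t)}$. Then
$\varphi',\varphi'',\varphi'''$ are the mean, variance and third central moment
of $(y_a)$ under these weights. With $\mu(t)=\sum_aw_a(t)|y_a|^3$, it follows
that $|\varphi'|^3\le\mu$, $|\varphi'\varphi''|\le\mu$ and
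$|\varphi'''|\le8\mu$. Therefore
\[
 \left|\frac{d^3}{dt^3}F(x+ty)\right|
 =\left|g'''(\varphi)(\varphi')^3+3g''(\varphi)\varphi'\varphi''
 +g'(\varphi)\varphi'''\right|\le12K\mu(t).
\]
Write $w_a=w_a(0)$, which depends on $x$ only. By Jensen's inequality,
\[
 w_a(t)=\frac{w_ae^{ty_a}}{\sum_bw_be^{ty_b}}
 \le\sum_bw_aw_be^{t(y_a-y_b)} .
\]
Since $|y_a|^3e^{|y_a|+|y_b|}\le\psi(y_a)+\psi(y_b)$, we get
$\mu(t)\le2\sum_aw_a\psi(y_a)$. Taylor's formula now gives
\begin{equation}
\label{eq:taylor}
 \left|F(x+y)-F(x)-y^\top\nabla F(x)-\tfrac12y^\top\nabla^2F(x)y\right|
 \le4K\sum_aw_a\psi(y_a).
\end{equation}

We may take the two samples to be independent. Apply \eqref{eq:taylor} at
$x=\sum_{j<k}\xi_j+\sum_{j>k}\zeta_j$, once with $y=\xi_k$ and once with
$y=\zeta_k$. Both are independent of $x$, so given $x$ the two Taylor
polynomials have the same expectation. As $\sum_aw_a=1$,
\[
 |\E F(x+\xi_k)-\E F(x+\zeta_k)|
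 \le4K\max_a\E\left[\psi(\xi_{1a})+\psi(\zeta_{1a})\right].
\]
Summing over $k$ completes the proof.
\end{proof}

\subsection{Bernstein's inequality}

If $U_1,\ldots,U_n$ are i.i.d.\ with $|U_1|\le K$ and $\E U_1^2\le V$, their
average satisfies
\[
 P(|\bar U-\E U_1|>y)\le2\exp\left(-\frac{ny^2}{2V+4Ky/3}\right),\qquad y>0;
\]
see \citet[Chapter~2]{blm}. For $\ell=\log m$ and
$y=12(\sqrt{V\ell/n}+K\ell/n)$, the right side is at most $2m^{-3}$. By the
union bound, any family of at most $m^2$ such averages $\bar U_a$ satisfies
\begin{equation}
\label{eq:bernstein}
 \max_a|\bar U_a-\E\bar U_a|=O_P\left(\sqrt{V\ell/n}+K\ell/n\right).
\end{equation}

\end{document}
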